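# The Best Rate of a Time Series Specification Test Under a Mixing Bound

Claude

*Autonomous unpublished manuscript*

Specification tests for time series regression are called rate-optimal when they match a lower bound derived for independent data. We determine how far dependence in the $d$ regressors can lower that bound. Let the errors be Gaussian and the null family smooth and Lipschitz in its parameter. Under the null, let the regressors be stationary, with a density bounded above and below on the test region and $\alpha$-mixing coefficients at most a nonincreasing sequence $a_k$. Then, whatever the feedback from past responses, no test detects all $s$-smooth alternatives at a rate faster than $\min\{n^{-2s/(4s+d)},v_n^{-1/2}\}$, where $v_n^2\asymp n(a_1+\dots+a_{v_n})$. If $k^\gamma a_k$ is nonincreasing for some $\gamma>0$ and the null can be fitted at the root-$n$ rate, one explicit process attains this bound for every $s$. Under these conditions with $a_k\propto k^{-\beta}$, the adaptive rate of Chen and Gao, iterated logarithm included, is a lower bound for every admissible process exactly when the smoothness range reaches above $d/\{4\min(\beta,1)\}$.

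## 1. INTRODUCTION

Suppose that we observe

$$Y_t=m(X_t)+\sigma(X_t)e_t,\qquad t=1,\dots,n,\tag{1.1}$$

where $X_t\in\mathbb R^d$, and $e_t$ has mean zero and variance one given the $\sigma$-field $\Omega_{t-1}$ generated by $X_1,Y_1,\dots,Y_{t-1},X_t$. Let $\mathcal M=\{m_\theta:\theta\in\Theta\}$ be a parametric family, $S=[0,1]^d$, and $f$ the density of $X_t$ under the null. Put $\|\Delta\|^2=\int_S\Delta^2f$ and $\rho(m,\mathcal M)=\inf_\theta\|m-m_\theta\|$. The problem is to test

$$H_0:m\in\mathcal M\quad\text{against}\quad H_1:m\in B_s(r)=\{m:\|m\|_{H,s}\le C_H,\ \rho(m,\mathcal M)\ge r\},\tag{1.2}$$

where $\|\cdot\|_{H,s}$ is the usual Hölder norm on $S$.

For independent data the smallest detectable $r$ has order $n^{-2s/(4s+d)}$; see Ingster and Suslina (2003) and Guerre and Lavergne (2002). When $s$ is unknown, Spokoiny (1996) and Horowitz and Spokoiny (2001) show that it becomes

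$$r_n^*(s)=\big(n^{-1}\sqrt{\log\log n}\big)^{2s/(4s+d)}.$$

Chen and Gao give an empirical likelihood test with this rate for geometrically $\alpha$-mixing series and $s\ge\max(2,d/4)$. Guay and Guerre (2006) give another adaptive test for dynamic regression.

Such tests are optimal in the worst case, because independent sequences are mixing. This leaves open whether a given dependent series admits a faster test. The closest result we know in that direction is the local asymptotic equivalence theorem of Grama and Neumann (2006) for first-order autoregression. In the other direction, replication is known to help an experimenter who controls the sampling; see Levin (1987), Jamieson, Haas and Recht (2016) and Zheng and Wang (2026). Those papers impose no mixing constraint.

This note finds the exact trade-off between mixing and detection. For a nonincreasing bound $a_k$ on the mixing coefficients, define

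$$A(v)=\sum_{k=1}^va_k,\qquad v_n=\min\{v\in\mathbb N:v^2\ge nA(v)\},\qquad r_n(s)=\min\{n^{-2s/(4s+d)},v_n^{-1/2}\}.\tag{1.3}$$

Under Gaussian errors and standard regularity conditions, we prove that $r_n(s)$ is a lower bound for each regressor process obeying the mixing bound. No Markov property, joint densities or exogeneity are needed. When the first term of $r_n(s)$ is smaller by a power of $n$, adaptation costs the full iterated logarithm, again for each process. If $k^\gamma a_k$ is nonincreasing for some $\gamma>0$ and a root-$n$ fit of the null is available, we attain $r_n(s)$ with an explicit process. Its rate $v_n^{-1/2}$ holds over all bounded alternatives, in any dimension and with no smoothness.

Section 2 constructs the process and its test. Section 3 states the results and Section 4 gives examples. Assumptions and proofs are in the appendix.

## 2. PERSISTENT REGRESSORS AND A TEST BASED ON RUNS

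Suppose that $k^\gamma a_k$ is nonincreasing, where $0<\gamma<1$, and put $p=\min\{\gamma/2,1/(2a_1)\}$. Let $D_u$ and $Z_u$, $u\in\mathbb Z$, be mutually independent. Each $Z_u$ has density $f$, and each $D_u$ is a positive integer with

$$P(D_u>k)=p\,a_k/k,\qquad k\ge1.\tag{2.1}$$

Shock $u$ is alive at times $u,\dots,u+D_u-1$. Since $ED_u<\infty$, finitely many shocks are alive at any time. Let $X_t$ be the value $Z_u$ of the oldest shock alive at time $t$. We call this the *shock process*. Shocks with random lifetimes come from Parke (1999), who adds the survivors instead of selecting one.

The test uses the periods during which $X_t$ is constant. Split the sample at $n_0=\lfloor n/2\rfloor$. Divide each half into *runs*, the maximal blocks of consecutive times with equal regressors. From the first half compute an estimator $\tilde\theta\in\Theta$ and the sum $\hat v^2$ of squared run lengths. For $t>n_0$ let

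$$R_t=\{Y_t-m_{\tilde\theta}(X_t)\}I(X_t\in S).$$

Let $\kappa=\kappa_n\to\infty$ arbitrarily slowly. The *run test* rejects if either of the following checks on the second half rejects.

1. *Pair check.* Let $G_t$ be the sum of the residuals that precede time $t$ in its run. Reject if
$$\sum R_tG_t>\kappa^2\hat v+(\kappa\hat v)^{-1}\sum G_t^2.\tag{2.2}$$

2. *Window check.* For $j\ge0$ and $i\ge1$, take the $i$th run whose length exceeds $2^j$. Window $(j,i)$ consists of $2^j$ consecutive times starting with the $(2^j+1)$th time of that run, whether or not the run lasts throughout the window. Put
$$g=\big\lceil\log_2\{2i(1+|j-\log_2\hat v|)\}\big\rceil,\qquad b=\lfloor2^j/g\rfloor.$$
Discard the window if $b=0$ or if it extends beyond $n$. Otherwise cut its first $gb$ times into $g$ consecutive groups of length $b$. Reject if, in some window, more than half of the groups have a mean residual exceeding $\kappa/\sqrt b$ in absolute value.

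The pair check is a residual autocorrelation test, and detects departures spread over much of $S$. The window check uses the median-of-means device, and detects concentrated departures. Neither uses $s$, $(a_k)$, $f$ or $\sigma$.

## 3. MAIN RESULTS

A *mechanism* is a sequence of conditional laws for $X_t$ given $(X_1,Y_1,\dots,X_{t-1},Y_{t-1})$. Exogenous regressors and lagged responses are both covered. With $\sigma$ fixed and Gaussian errors, a mechanism determines the law $P_m$ of the sample for each $m$.

Fix $m_0\in\mathcal M$ and write $P_0,E_0$ for its law and expectation. Assumption A.3 requires stationarity and the bound $\alpha(k)\le a_k$ only under $P_0$. The tests in the first two theorems may use the mechanism, $\sigma$ and $m_0$.

**Theorem 3.1.** *Let $s>0$ and let Assumptions A.1(i), A.2 and A.3 hold. For every $\delta>0$ there is $c>0$ such that, for all large $n$, every test $\phi$ satisfies*
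$$\inf_{m\in B_s(c\,r_n(s))}E_m\phi\le E_0\phi+\delta.$$

The next result shows that dependence below a critical strength cannot remove the price of adaptation.

**Theorem 3.2.** *Let $0<s_1<s_2$ and let Assumptions A.1(i), A.2 and A.3 hold. Suppose that $v_n=O(n^\omega)$ for some $\omega<4s_2/(4s_2+d)$. For every $\delta>0$ there is $c>0$ such that, for all large $n$, every test $\phi$ satisfies*
$$\inf_{s\in[s_1,s_2]}\ \inf_{m\in B_s(c\,r_n^*(s))}E_m\phi\le E_0\phi+\delta.$$

We now turn to attainment, which does not require Gaussian errors.

**Theorem 3.3.** *Let Assumption A.2 hold.*

*(i) Under any null model (1.1) satisfying Assumption A.4, the rejection probability of the run test tends to zero.*

*(ii) Let Assumption A.1 hold and let $(X_t)$ be the shock process. Let the errors be i.i.d. and independent of the shocks. Then $(X_t,Y_t)$ is strictly stationary with $\alpha(k)\le a_k$, and $X_t$ has density $f$. The power of the run test tends to one uniformly over all measurable $m$ with*
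$$\sup_S|m|\le C_H,\qquad\rho(m,\mathcal M)\ge\kappa_n^2v_n^{-1/2}.$$

Combining these bounds identifies the best rate.

**Theorem 3.4.** *Let Assumptions A.1 and A.2 hold, let the errors be Gaussian, and let Assumption A.4 hold for the shock process.*

*(i) For each $s>0$, the minimax separation rate of the shock process is $r_n(s)$. That is, Theorem 3.1 applies, and for any $\kappa_n\to\infty$ some test has vanishing rejection probability under each null and power tending to one uniformly on $B_s(\kappa_n^2r_n(s))$.*

*(ii) Let $a_k=ak^{-\beta}$ with $a,\beta>0$, or $a_k=a\varrho^k$ with $0<\varrho<1$, in which case put $\beta=\infty$. The conclusion of Theorem 3.2 holds for every mechanism satisfying Assumption A.3 if and only if*
$$s_2>\frac d{4\min(\beta,1)}.$$

## 4. EXAMPLES

Table 1 evaluates (1.3).

**TABLE 1. The best rate is the smaller of $n^{-2s/(4s+d)}$ and $v_n^{-1/2}$**

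| Mixing bound $a_k$ | Order of $v_n^{-1/2}$ | Dependence can gain a power of $n$ when |
|---|---|---|
| $\varrho^k$, or $k^{-\beta}$ with $\beta>1$ | $n^{-1/4}$ | $s<d/4$ |
| $k^{-1}$ | $(n\log n)^{-1/4}$ | $s<d/4$ |
| $k^{-\beta}$ with $0<\beta<1$ | $n^{-1/(2+2\beta)}$ | $s<d/(4\beta)$ |

The first row gives a meaning to the value $d/4$ in the conditions of Chen and Gao. Above it, no geometrically mixing mechanism with Gaussian errors improves their adaptive rate. Below it, one such mechanism gains a power of $n$.

The last row shows that their mixing assumption cannot be relaxed freely without losing optimality. With $d=5$, $s=2$ and $\beta=1/2$, the best rate is $n^{-1/3}$ rather than $n^{-4/13}$.

The lower bounds cover their ARCH example $Y_t=0.25+0.5Y_{t-1}+0.25(Y_{t-1}^2+1)^{1/2}e_t$, which is geometrically ergodic with a positive continuous stationary density. Here, as throughout, the alternatives keep the null law of $X_1$. Changing that law by $o(1)$ in total variation does not affect the conclusions.

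The shock process has ties, and some feature of this kind is necessary for a gain when $s\ge d/4$. Suppose the pairs $(X_1,X_{1+k})$ have densities bounded on $S^2$ uniformly in $k$. Then $E_0\sum_jW_j^2\le C\mu^4(n+n^2/K)$ in the notation below, and the proof of Theorem 3.1 applies with $\sqrt n$ in place of $v_n$.

These results concern the best case under a mixing bound. A particular slowly mixing process may have a worse rate.

## APPENDIX

### A.1. Assumptions

**Assumption A.1.** (i) The sequence $(a_k)$ is nonnegative and nonincreasing, and $a_1>0$. (ii) For some $\gamma\in(0,1)$, $k^\gamma a_k$ is nonincreasing.

**Assumption A.2.** The function $\sigma$ is positive, and on $S$ both $\sigma$ and $f$ lie in $[C_0^{-1},C_0]$. The set $\Theta\subset\mathbb R^q$ is bounded, and $\sup_S|m_\theta-m_{\theta'}|\le C_0|\theta-\theta'|$. For all $\theta$, $\sup_S|m_\theta|\le C_H/2$, and $\|m_\theta\|_{H,s}\le C_H/2$ for every $s$ under consideration.

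**Assumption A.3.** Given $\Omega_{t-1}$, $e_t$ is standard normal. The mechanism does not depend on $m$. Under $P_0$, $(X_t)$ is strictly stationary with density $f$, and
$$|P_0(F\cap F')-P_0(F)P_0(F')|\le a_k$$
whenever $F$ is determined by $(X_u)_{u\le t}$ and $F'$ by $(X_u)_{u\ge t+k}$.

**Assumption A.4.** Under the null, $\sup_S|m_{\tilde\theta}-m|=O_P(n^{-1/2})$.

Assumption A.4 corresponds to the root-$n$ condition of Chen and Gao, and is trivial for a simple null. Below, $c$ and $C$ are positive constants that may change from line to line, $|\cdot|_2$ is the Euclidean norm, and $v=v_n$. By (1.3), for large $n$,

$$c\sqrt n\le v\le Cn,\qquad nA(v)\le v^2\le4nA(v),\qquad na_v\le v.\tag{A.1}$$

### A.2. Technical Lemmas

The scalar step of the first lemma is a bound of Marcinkiewicz–Zygmund type; compare Rio (1995).

**Lemma A.1.** *Let Assumptions A.1(i) and A.3 hold. Let $\Phi:\mathbb R^d\to[-1,1]^K$ have at most one nonzero coordinate at each point. Then, with $C$ independent of $K$ and $\Phi$,*
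$$E_0\Big|\sum_{t=1}^n\{\Phi(X_t)-E_0\Phi(X_t)\}\Big|_2\le Cv.$$

*Proof.* Khintchine's inequality gives $|x|_2\le\sqrt2\,E|\sum_j\xi_jx_j|$ for independent random signs $\xi_j$. Since $|\sum_j\xi_j\Phi_j|\le1$, it suffices to treat $K=1$.

Let $\mathcal G_t$ be generated by $X_1,\dots,X_t$, and be trivial for $t\le0$. Put $\zeta_t=\Phi(X_t)-E_0\Phi(X_t)$ and $\zeta_t'=\zeta_t-E_0(\zeta_t|\mathcal G_{t-v})$, so that $|\zeta_t'|\le2$. The covariance inequality for bounded mixing variables gives $E_0|E_0(\zeta_{t+k}|\mathcal G_t)|\le4a_k$. Hence
$$E_0\Big|\sum_t(\zeta_t-\zeta_t')\Big|\le4na_v\le4v.$$
The variable $E_0(\zeta_{t+k}'|\mathcal G_t)$ vanishes for $k\ge v$ and has $L_1$ norm at most $8a_k$ for $1\le k<v$. Therefore $E_0(\sum_t\zeta_t')^2\le4n+32nA(v)\le Cv^2$. ∎

We use Ingster's prior of randomly signed bumps. Fix a nonzero smooth $\psi$, supported inside the open unit cube, with $0\le\psi\le1$. Divide $S$ into $K=h^{-d}$ dyadic cubes and let $\psi_j$ be $\psi$ rescaled to cube $j$. For $\xi\in\{-1,1\}^K$ put
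$$m_\xi=m_0+\mu\sum_j\xi_j\psi_j.$$
Then $\|m_\xi-m_0\|_{H,s}\le C\mu h^{-s}$, uniformly over bounded ranges of $s$. Define

$$z_t=\frac{Y_t-m_0(X_t)}{\sigma(X_t)},\quad u_{jt}=\frac{\mu\psi_j(X_t)}{\sigma(X_t)},\quad U_j=\sum_tu_{jt}z_t,\quad W_j=\sum_tu_{jt}^2.$$

The mechanism cancels from likelihood ratios. Thus the uniform mixture of the $P_{m_\xi}$ has density
$$\Lambda=\prod_j\cosh(U_j)e^{-W_j/2}$$
with respect to $P_0$. Given the sample, the signs are independent with means $\tanh U_j$. Assumption A.2 and Lemma A.1 give

$$E_0U_j^2=E_0W_j\le C\mu^2n/K,\qquad E_0|W-E_0W|_2\le C\mu^2v.\tag{A.2}$$

For a level $w>0$, *stop* the perturbation by setting all $u_{jt}$ to zero from the first $t$ at which $\sum_j(\sum_{t'\le t}u_{jt'}^2)^2>w$. A tilde marks stopped quantities. Each $\tilde u_{jt}$ is $\Omega_{t-1}$-measurable, and $\sum_j\tilde W_j^2\le w$ surely. Let $\tilde P$ be the law with density $\tilde\Lambda$.

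**Lemma A.2.** *For an absolute constant $C$, both $E_0\sum_j\tilde U_j^4$ and the Kullback–Leibler divergence $\mathrm{KL}(\tilde P\,\|\,P_0)$ are at most $Cw$.*

*Proof.* Drop the tildes and the index $j$, and let $M=\sum_tu_te_t$. Since $\sum_tu_t^4\le W^2$, the Burkholder–Rosenthal inequality gives $EM^4\le CEW^2$, both under $P_0$ and under the stopped mixture. Under $P_0$ we have $U=M$, which proves the first claim.

Under the stopped mixture $U=\xi W+M$, so
$$U^2-W=(M^2-W)+2\xi WU-W^2.$$
The first term has mean zero. Conditioning on the sample gives $E(\xi WU)=E(WU\tanh U)$. By considering $|M|\ge W$ and $|M|<W$ separately,
$$U\tanh U\le\min(U^2,|U|)\le4M^2+2W.$$
The Cauchy–Schwarz inequality now yields $E(U^2-W)\le CEW^2$. Sum over $j$ and use $\log\cosh U\le U^2/2$. ∎

**Lemma A.3.** *Let Assumption A.2 hold. Suppose that $K$ is at least a positive power of $n$ and $1/\mu$ is at most a power of $n$. For a constant $c_0>0$ depending only on $\psi$ and $C_0$, the fraction of $\xi$ with $\rho(m_\xi,\mathcal M)<c_0\mu$ tends to zero.*

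*Proof.* Fix $\theta$. In each cube, at least one of the two signs makes the integral of $(m_\xi-m_\theta)^2$ at least $\mu^2K^{-1}\int\psi^2$. By Hoeffding's inequality, a quarter or more of the cubes receive such a sign, except with probability $e^{-K/8}$. Then $\|m_\xi-m_\theta\|\ge2c_0\mu$. Take a union bound over a $c_0\mu$-net of $\mathcal M$, whose size is polynomial in $n$. ∎

For the upper bounds write $R_t=\Delta(X_t)+\varepsilon_t$, where $\Delta=(m-m_{\tilde\theta})I_S$ and $\varepsilon_t=\sigma(X_t)e_tI(X_t\in S)$. Call a group *noisy* if its mean of $\varepsilon_t$ is at least $\kappa/(2\sqrt b)$ in absolute value.

**Lemma A.4.** *In any model (1.1) with $\sigma\le C_0$ on $S$, with probability $1-O(1/\kappa)$ fewer than half of the groups in each window are noisy.*

*Proof.* The event that window $(j,i)$ starts at $t$ belongs to $\Omega_{t-1}$, and $g$ and $b$ are determined by the first half. By Chebyshev's inequality, each group is noisy with conditional probability at most $4C_0^2/\kappa^2$ given its past. For $\kappa\ge16C_0$, at least half are therefore noisy with probability at most
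$$2^g(2C_0/\kappa)^g\le4^{-g}\cdot16C_0/\kappa.$$
Finally, $\sum_{j,i}4^{-g}\le\sum_{j,i}\{2i(1+|j-\log_2\hat v|)\}^{-2}\le C$. ∎

We shall twice use the following consequence of Chebyshev's inequality. If $\Sigma$ is a sum of independent variables with values in $[0,x]$, then

$$P(\Sigma<E\Sigma/2)\le4x/E\Sigma.\tag{A.3}$$

Call a time $u$ *free* if no earlier shock is alive at $u$. A shock born at a free time determines the regressor throughout its life.

**Lemma A.5.** *Let Assumption A.1 hold. The shock process has the following properties, with $N=\lfloor cn\rfloor$ for a small $c>0$.*

*(i) The shocks born at the first $N$ free times after $n_0$ are i.i.d. copies of $(D_0,Z_0)$, independent of the first half of the sample. With probability tending to one, each gives a complete run within the second half.*

*(ii) Let $\bar v^2$ be the sum of squared run lengths in the second half. Then $\hat v/v$, $\bar v/v$ and $v/\hat v$ are $O_P(1)$.*

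*(iii) For $1\le k\le v$, the expected number of runs longer than $k$ in the second half is at most $C(v/k)^2$.*

*Proof.* (i) Whether $u$ is free depends only on earlier shocks, which gives the first statement. By the ergodic theorem, free times have frequency $\prod_{k\ge1}P(D_0\le k)>0$. So each half contains more than $N$ free times with probability tending to one.

(ii) Each shock produces at most one run in a given half, of length at most its lifetime. Shocks born before that half all die within time $O_P(1)$. For the others and an integer $x\ge1$, (2.1) and (A.1) give
$$nP(D_0>xv)\le1/x,\qquad nE(D_0\wedge xv)^2\le n\{1+3A(xv)\}\le Cxv^2.$$
Hence $\hat v$ and $\bar v$ are $O_P(v)$. For the reverse bound, note that for every integer $L\ge1$,

$$E\binom{D_0\wedge(L+1)}2=\sum_{k=1}^LkP(D_0>k)=pA(L).\tag{A.4}$$

Take $L=\lceil xv\rceil$ with $0<x<1$, and sum these variables over the shocks at the first $N$ free times after $0$. The summands are at most $L^2$, and the mean is at least $Np(L/v)A(v)\ge cLv$. By (A.3), $\hat v^2\ge cxv^2$ except with probability $Cx+o(1)$.

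(iii) The expectation is at most $nP(D_0>k)+ED_0$. Also $nP(D_0>k)\le nA(k)/k^2\le(v/k)^2$. ∎

### A.3. Proofs of Theorems 3.1–3.4

A mixture with density $\bar\Lambda$ satisfies $E_0(\phi\bar\Lambda)\le E_0\phi+E_0(1-\bar\Lambda)_+$. For Theorems 3.1 and 3.2 it therefore suffices to make $E_0(1-\bar\Lambda)_+$ small, using a prior that gives mass $1-o(1)$ to the stated alternatives. In both proofs $\tau>0$ is a small constant, and $C$ does not depend on it.

**Proof of Theorem 3.1.** Take $\mu=\tau r_n(s)$ and a dyadic $h$ with $r_n(s)\le h^s<2^sr_n(s)$. By Lemma A.3, the prior gives mass $1-o(1)$ to $B_s(c_0\tau r_n(s))$. By (A.2) and (1.3),
$$E_0|W|_2\le C\mu^2(nh^{d/2}+v)\le C\tau^2.$$
Stop at level $w=\tau^2$. Stopping occurs with $P_0$-probability at most $C\tau$, and otherwise $\Lambda=\tilde\Lambda$. Lemma A.2 and Pinsker's inequality give
$$E_0(1-\Lambda)_+\le C\tau+E_0(1-\tilde\Lambda)_+\le C\tau.\qquad∎$$

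**Proof of Theorem 3.2.** As in Spokoiny (1996), we mix over many scales. The main task is to show that feedback leaves their likelihood ratios nearly uncorrelated.

*Step 1: the scales.* Choose $s_0\in(s_1,s_2)$ with $\omega<4s_0/(4s_0+d)$. Put $\lambda=\log\log n$ and $J=\lfloor(\log n)^{1/3}\rfloor$. Take a dyadic $h_1\asymp n^{-2/(4s_0+d)}$ and set $h_{k+1}=2^{-J}h_k$ for $k<J$. Define $s(k)$ by $h_k^{2s(k)+d/2}=\sqrt\lambda/n$, and put
$$\mu_k=\tau h_k^{s(k)}=\tau r_n^*(s(k)).$$
Since $h_1/h_J=n^{o(1)}$, we have $s(k)\to s_0$ uniformly in $k$.

Attach an index $k$ to the quantities of Section A.2, and let $\bar\Lambda=J^{-1}\sum_k\Lambda_k$. By Lemma A.3, this prior gives mass $1-o(1)$ to the required alternatives with $c=c_0\tau$. For some $\eta>0$, all $k\le l$ and large $n$,

$$\mu_k^2n/\sqrt{K_k}=\tau^2\sqrt\lambda,\qquad\mu_k\mu_lv\le n^{-\eta},\qquad\mu_k\mu_ln/K_l\le n^{-\eta}.\tag{A.5}$$

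By (A.2), $|E_0W_k|_2\le C_1\tau^2\sqrt\lambda$ for a constant $C_1$. Stop each scale at $w=4C_1^2\tau^4\lambda$. Again by (A.2), the $P_0$-probability that any scale stops is $O(Jn^{-\eta})$.

*Step 2: two scales.* Fix $k<l$. Let $j(i)$ be the cube of scale $k$ containing cube $i$ of scale $l$. Put
$$V_i=\sum_tu_{k,j(i),t}\,u_{l,i,t},\qquad\Gamma_{kl}=\sum_iV_i\tanh(U_{k,j(i)})\tanh(U_{l,i}).$$
For sign vectors $\xi,\xi'$ at the two scales, multiply the two likelihood ratios by $\exp(-\sum_i\xi_{j(i)}\xi_i'V_i)$. The product is the likelihood ratio of the sum of the two perturbations, so its $P_0$-mean is one. Average over the signs and apply Jensen's inequality under the product of the two posterior laws. This gives

$$E_0\big(\Lambda_k\Lambda_le^{-\Gamma_{kl}}\big)\le1.\tag{A.6}$$

We next bound $\Gamma_{kl}$. Let $\bar V_i=E_0V_i$, so that $0\le\bar V_i\le C\mu_k\mu_ln/K_l$. Let $F=\sum_i(\tilde U_{k,j(i)}^4+\tilde U_{l,i}^4)$. If no scale stops, the inequalities $|\tanh x|\le|x|$ and $|\tanh x-x|\le|x|^3$ give

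$$|\Gamma_{kl}|\le|V-\bar V|_2F^{1/2}+F\max_i\bar V_i+\sum_j|U_{k,j}|\,\Big|\sum_{i:j(i)=j}\bar V_iU_{l,i}\Big|.\tag{A.7}$$

Lemma A.1 and (A.5) give $E_0|V-\bar V|_2\le Cn^{-\eta}$. Lemma A.2 gives $E_0F\le CwK_l/K_k=n^{o(1)}$. Outside an event of probability $n^{-\eta/2+o(1)}$, we thus have $|V-\bar V|_2\le n^{-\eta/2}$ and $F\le n^{\eta/2}$. The first two terms of (A.7) are then $O(n^{-\eta/4})$.

Under $P_0$ the $U_{l,i}$ are centered and uncorrelated, because the bumps have disjoint supports. By (A.2) and the Cauchy–Schwarz inequality, the mean of the last term of (A.7) is at most
$$C\mu_k^2\mu_l^2n^2/K_l=C\tau^4\lambda\sqrt{K_k/K_l}\le C\lambda2^{-J/2}.$$
Let $\mathcal E$ be the event that no scale stops and $\Gamma_{kl}\le1/J$ for all $k<l$. Markov's inequality and a union bound give $P_0(\mathcal E^c)\le1/J$ for large $n$.

*Step 3: a truncated second moment.* Put $\mathcal E_k=\mathcal E\cap\{\Lambda_k\le\sqrt J\}$, so that $P_0(\mathcal E_k^c)\le2/\sqrt J$. The entropy inequality, Lemma A.2 and $\log J\sim\lambda/3$ give
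$$\tilde P_k(\mathcal E_k^c)\le\frac{\mathrm{KL}(\tilde P_k\,\|\,P_0)+\log2}{\log(\sqrt J/2)}\le C\tau^4+o(1).$$
Let $\Lambda^\circ=J^{-1}\sum_k\Lambda_kI(\mathcal E_k)$. Since $\Lambda_k=\tilde\Lambda_k$ on $\mathcal E_k$, we have $E_0\Lambda^\circ\ge1-C\tau^4-o(1)$. By (A.6), $E_0(\Lambda^\circ)^2\le J^{-1/2}+e^{1/J}$. As $\Lambda^\circ\le\bar\Lambda$,
$$E_0(1-\bar\Lambda)_+\le\{E_0(\Lambda^\circ-1)^2\}^{1/2}\le C\tau^2+o(1).\qquad∎$$

**Proof of Theorem 3.3.** (i) With probability tending to one, $\sqrt n\sup|\Delta|\le\sqrt\kappa\le\kappa/2$. On this event and that of Lemma A.4, the window check does not reject.

On the same event $|\sum\Delta(X_t)G_t|\le(\kappa\sum G_t^2)^{1/2}$, which is at most half the right side of (2.2). The remaining sum $M=\sum\varepsilon_tG_t$ is a martingale with predictable variation $\langle M\rangle\le C_0^2\sum G_t^2$. The inequality of Dubins and Savage (1965) states that $P(M\ge x+y\langle M\rangle)\le1/(1+xy)$ for $x,y>0$. Apply it given the first half, with $x=\kappa^2\hat v/2$ and $y=1/(2C_0^2\kappa\hat v)$. Then $M$ exceeds the other half of the threshold with probability $O(1/\kappa)$.

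(ii) Stationarity and the marginal density follow from the construction. Deleting all shocks born at times $u\le0$ makes $(X_t,Y_t)_{t\ge k}$ independent of $(X_t,Y_t)_{t\le0}$. The deletion changes that future only if a deleted shock is alive at time $k$. Therefore
$$\alpha(k)\le\sum_{i\ge k}pa_i/i\le pa_kk^\gamma\sum_{i\ge k}i^{-1-\gamma}\le p(1+1/\gamma)a_k\le a_k.$$

For the power, $\Delta$ is determined by the first half and satisfies $|\Delta|\le2C_H$ and $\|\Delta\|^2\ge\kappa^4/v$. We use no other property of $m$, so all bounds are uniform.

Let $L\le v$ be the least integer with $A(L)\ge A(v)/2$. Then
$$A(v)/2\le\sum_{k=L}^va_k\le a_LL^\gamma v^{1-\gamma}/(1-\gamma).$$
With (A.1) and Assumption A.1(ii), this gives

$$nP(D_0>k)\ge c(v/k)^{1+\gamma},\qquad1\le k\le L.\tag{A.8}$$

Put $y^*=16\kappa^3v/L^2$. At least one of the sets $\{\Delta^2\le y^*\}$ and $\{\Delta^2>y^*\}$ contributes $\kappa^4/(2v)$ or more to $\|\Delta\|^2$.

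*Case 1: the set $\{\Delta^2\le y^*\}$.* Let $Q=\sum\binom\ell2\Delta(x)^2$, summed over the runs of the second half, where $\ell$ is the length and $x$ the regressor value of the run. With probability tending to one, $Q$ is at least the sum of
$$\binom{D\wedge(L+1)}2\Delta(Z)^2I\{\Delta(Z)^2\le y^*\}$$
over the $N$ shocks of Lemma A.5(i). Each term is at most $L^2y^*=16\kappa^3v$. By (A.4) and (A.1), the conditional mean of the sum is at least $c\kappa^4v$. So (A.3) gives $Q\ge c\kappa^4v$ with probability tending to one.

Now condition on all shocks and on the first half. A run contributes
$$\binom\ell2\Delta^2+(\ell-1)\Delta\sum_t\varepsilon_t+\sum_{t'<t}\varepsilon_{t'}\varepsilon_t$$
to $\sum R_tG_t$, and $\ell\le\bar v$. Hence $\sum R_tG_t$ has mean $Q$. Both its variance and the mean of $\sum G_t^2$ are at most $C(Q\bar v+\bar v^2)$.

By Lemma A.5(ii), the left side of (2.2) is $Q\{1+o_P(1)\}$. The right side is $O_P(\kappa^2v+Q/\kappa)=o_P(Q)$. The pair check therefore rejects with probability tending to one.

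*Case 2: the set $\{\Delta^2>y^*\}$.* Here $y^*<4C_H^2$, so $L\ge2$ for large $n$. For $2^j\le v$ put
$$x_j=v/2^j,\qquad y_j=\kappa^3x_j^{1+\gamma}/v=\kappa^3x_j^\gamma/2^j.$$
Then $y_0>4C_H^2$ for large $n$, and $y_{j-1}\le4y_j$. The largest $j$ with $2^{j+1}\le L$ has $y_j\le y^*$.

For $y^*<y\le4C_H^2$, let $j(y)$ be the least $j$ with $y_j\le y$. It follows that $2^{j(y)+1}\le L$ and $y_{j(y)}\ge y/4$. By (A.8),
$$nP(D_0>2^{j(y)+1})\ge cvy/\kappa^3.$$
Integrate this with $y=\Delta(Z)^2$. Each of the $N$ shocks has conditional probability at least $c\kappa/n$ of satisfying both $\Delta(Z)^2>y^*$ and $D>2^{j(\Delta(Z)^2)+1}$. With probability tending to one, some window $(j,i)$ with $2^j\le v$ therefore lies inside a run on which $\Delta^2\ge y_j$.

By Lemma A.5(iii) and Markov's inequality, outside an event of probability $\sum_jC/(\kappa x_j)=O(1/\kappa)$, every window with $2^j\le v$ has $i\le\kappa x_j^3$. By Lemma A.5(ii), $|\log_2(\hat v/v)|\le\kappa$ with probability tending to one. For large $n$ these bounds give
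$$g\le C\log(\kappa x_j)\le\kappa x_j^\gamma/8.$$
On the window just found, it follows that $4C_H^2\ge\Delta^2\ge8\kappa^2g/2^j$. Hence $g\le2^j$, $b\ge2^j/(2g)$ and $|\Delta|\ge2\kappa/\sqrt b$. Every group that is not noisy then exceeds its threshold. By Lemma A.4, the window check rejects with probability tending to one. ∎

**Proof of Theorem 3.4.** (i) By Theorem 3.3(ii), the shock process satisfies Assumption A.3, so Theorem 3.1 applies. The run test attains $v_n^{-1/2}$. It remains to attain $n^{-2s/(4s+d)}$, for which the classical projection statistic suffices.

Keep the first observation of each run in the second half, omitting the first run. With probability tending to one there are at least $N-1$ of them. Given the lifetimes and the first half, they are i.i.d. with regressor density $f$.

Let $\Pi$ be the projection in $L_2(S,f)$ onto piecewise polynomials of degree $\lceil s\rceil$ on $K\asymp n^{2d/(4s+d)}$ equal cubes. Let $T$ be the average of $R_tR_{t'}\Pi(X_t,X_{t'})$ over distinct retained pairs. Its conditional mean is $\|\Pi\Delta\|^2$, and its conditional variance is at most $C(K/n^2+\|\Pi\Delta\|^2/n)$.

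Under the null, $\|\Pi\Delta\|^2=O_P(1/n)$. On the Hölder ball, $\|\Delta-\Pi\Delta\|\le Cn^{-2s/(4s+d)}$. By Chebyshev's inequality, rejecting when $T>\kappa n^{-4s/(4s+d)}$ has vanishing size and uniform power at distance $\kappa^2n^{-2s/(4s+d)}$. Reject if either this test or the run test rejects.

(ii) Put $\beta'=\min(\beta,1)$. By (1.3),
$$cn^{1/(1+\beta')}\le v_n\le Cn^{1/(1+\beta')}\sqrt{\log n}.$$
If $4s_2\beta'>d$, then $1/(1+\beta')<4s_2/(4s_2+d)$ and Theorem 3.2 applies.

Otherwise $v_n^{-1/2}\le Cn^{-2s_2/(4s_2+d)}$. With $\kappa_n=\log\log\log n$, we get $\kappa_n^2v_n^{-1/2}=o(r_n^*(s))$ uniformly over $s\in[s_1,s_2]$. By Theorem 3.3, the conclusion of Theorem 3.2 then fails for the shock process. ∎

## REFERENCES

Chen, S. X. and Gao, J. An adaptive empirical likelihood test for time series models. Manuscript.

Dubins, L. E. and Savage, L. J. (1965). A Tchebycheff-like inequality for stochastic processes. *Proc. Natl. Acad. Sci. USA* 53.

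Grama, I. G. and Neumann, M. H. (2006). Asymptotic equivalence of nonparametric autoregression and nonparametric regression. *Ann. Statist.* 34.

Guay, A. and Guerre, E. (2006). A data-driven nonparametric specification test for dynamic regression models. *Econometric Theory* 22.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* 18.

Horowitz, J. L. and Spokoiny, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* 69.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Jamieson, K., Haas, D. and Recht, B. (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.

Levin, L. A. (1987). One-way functions and pseudorandom generators. *Combinatorica* 7.

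Parke, W. R. (1999). What is fractional integration? *Rev. Econom. Statist.* 81.

Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws. *Ann. Probab.* 23.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24.

Zheng, Z. and Wang, Y. (2026). Replication and adaptive sampling in tests for representation loss. arXiv:2612.49824.
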